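\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tP}{\widetilde{\mathcal{P}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Leb}{Leb}

\title[Polynomial eigenvalue statistics of Toeplitz $XX'$]
{A short proof of the central limit theorem for polynomial eigenvalue statistics of Toeplitz $XX'$ matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $T_{n\times p}=n^{-1/2}(a_{|i-j|})$, where $a_0=0$ and $a_1,a_2,\ldots$ are independent real random variables with mean zero, variance one, a common fourth moment and uniformly bounded moments of each order. Kiran Kumar, Maurya and Saha showed that polynomial linear eigenvalue statistics of $T_{n\times p}T'_{n\times p}$ have Gaussian fluctuations as $p/n\to\lambda\in(0,\infty)$. We give a short, self-contained proof. The index vectors in a joint cumulant are counted from left to right and from right to left, and the two exponents are averaged. One inequality, checked on a single vector, then shows that the higher cumulants tend to zero, and its equality case gives the limiting covariance. The same count proves process convergence for Brownian motion entries.
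\end{abstract}

\maketitle

\section{Introduction and main results}

The linear eigenvalue statistic of an $n\times n$ symmetric matrix $M$ for a test function $Q$ is
\[
\Tr Q(M)=\sum_{i=1}^nQ(\lambda_i),
\]
where $\lambda_1,\ldots,\lambda_n$ are the eigenvalues of $M$. When $M=XX'$ and $X$ has independent entries, central limit theorems for this quantity go back to Arharov \cite{Arh} and Jonsson \cite{Jon}; see also Bai and Silverstein \cite{BS}. For square symmetric Toeplitz matrices, Chatterjee \cite{Cha} treated Gaussian entries, Liu, Sun and Wang \cite{LSW} treated general entries, and Li and Sun \cite{LS} studied time-dependent band models.

For rectangular Toeplitz $X$, the limiting spectral distribution of $XX'$ was found by Bose, Gangopadhyay and Sen \cite{BGS}, and the fluctuations by Kiran Kumar, Maurya and Saha \cite{KMS}. The purpose of this paper is to give a simpler proof of the main theorem of \cite{KMS}.

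\vskip3pt
\noindent\textbf{Toeplitz matrix:}
Put $a_0\equiv0$. The $n\times p$ \textit{symmetric Toeplitz matrix} with input sequence $\{a_j/\sqrt n\}_{j\ge0}$ is
\[
T_{n\times p}=\frac1{\sqrt n}\big(a_{|i-j|}\big)_{1\le i\le n,\ 1\le j\le p}.
\]
For a real polynomial $Q$ let
\[
w_Q=\frac1{\sqrt n}\big[\Tr Q(T_{n\times p}T'_{n\times p})-\E\Tr Q(T_{n\times p}T'_{n\times p})\big],
\]
and write $w_k$ when $Q(x)=x^k$.

\vskip3pt
\noindent\textbf{Assumption I.}
The real random variables $a_1,a_2,\ldots$ are independent, $\E a_j=0$, $\E a_j^2=1$, and $\sup_j\E|a_j|^q<\infty$ for every $q\ge3$.

\vskip3pt
The partitions and integrals in the next two statements are defined in Section~\ref{sec:pre}.

\begin{theorem}\label{thm:main}
Suppose that Assumption I holds, $a_0\equiv0$ and $\E a_j^4=\kappa$ for all $j\ge1$. As $n,p\to\infty$ with $p/n\to\lambda\in(0,\infty)$, the finite-dimensional distributions of $\{w_k;k\ge1\}$ converge to those of a centred Gaussian family $\{N_k;k\ge1\}$ with covariance
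\begin{equation}\label{eq:cov}
\sigma_{k_1,k_2}=\sum_{\pi\in\tP_2(2k_1,2k_2)}\big(f^-(\pi)+f^+(\pi)\big)
+(\kappa-1)\sum_{\pi\in\PP_{2,4}(2k_1,2k_2)}\big(f^-(\pi)+f^+(\pi)\big).
\end{equation}
For every real polynomial $Q(x)=\sum_{j=0}^kc_jx^j$,
\[
w_Q\stackrel{d}{\to}N(0,\sigma_Q^2),\qquad \sigma_Q^2=\sum_{i,j=1}^kc_ic_j\sigma_{i,j}.
\]
\end{theorem}

\begin{remark}\label{rem:statement}
This is Theorem 1 of \cite{KMS}. Two points in the arXiv version of that statement need adjustment.

(i) The condition $\E a_j^4=\kappa$ is used there but is not listed among the hypotheses. Without it even $\Var w_1$ need not converge. We use it only to evaluate the covariance. Under Assumption I alone, our proof gives $w_Q\stackrel{d}{\to}N(0,\sigma^2)$ along every sequence with $p/n\to\lambda$ and $\Var w_Q\to\sigma^2$.

(ii) The first sum there also includes the pair-partitions with exactly two crosses. These must be left out, as Li and Sun \cite[Lemma 3.1]{LS} do in the square case. For example, if the $a_j$ are random signs then $w_1=0$, whereas these partitions would make $\sigma_{1,1}$ positive.
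\end{remark}

Next let $b_1,b_2,\ldots$ be independent standard Brownian motions and let $b_0\equiv0$. Define $w_k(t)$ by replacing each $a_j$ with $b_j(t)$ in $w_k$.

\begin{theorem}\label{thm:process}
Let $k\ge1$. As $n,p\to\infty$ with $p/n\to\lambda\in(0,\infty)$, the process $\{w_k(t);t\ge0\}$ converges in distribution in $C[0,\infty)$ to $\{N_k(t);t\ge0\}$, where $\{N_k(t);t\ge0,k\ge1\}$ is the centred Gaussian family with covariance \eqref{eq:covt}.
\end{theorem}

The main difficulty in Theorem \ref{thm:main} is to show that clusters of three or more index vectors are negligible. For this step \cite{KMS} refers to \cite[Lemma 5.3]{LSW}. The argument there, inspired by Sinai and Soshnikov \cite{SS}, repeatedly glues two vectors along a common entry and keeps track of the entries that lose their partners in the process. The covariance is found in \cite{KMS} by a separate case analysis. The later papers \cite{KMS2,KMS3} treat monomials of general patterned matrices, assuming that the limiting variance or certain limiting counts exist. They rest on a classification of the contributing patterns for any number of circuits.

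Our proof needs no gluing and no classification of large clusters. We list the vectors of a cluster in some order and in the reverse order. A vector of length $2k$ has at most $2k-1$ free parameters in the two listings together, and at most $2k-2$ if it overlaps both an earlier and a later vector (Lemma \ref{lem:key}). Three or more connected vectors can always be ordered so that one of them does. For two vectors, the equality case gives the partitions in \eqref{eq:cov}.

The other ingredients are known. The trace formula and the integrals come from \cite{LSW,KMS}. Counting free parameters in one fixed order is the usual method for Toeplitz matrices \cite{BDJ,HM}, and cumulants are a standard way to isolate connected terms; see \cite{JLR} and, for sample covariance matrices, \cite{FLS}. Averaging two bounds is in the spirit of Finner's generalized H\"older inequality \cite{Fin}, which we do not use. The contribution of this paper is the two-way count in Lemmas \ref{lem:key} and \ref{lem:count}.

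Section \ref{sec:pre} fixes the notation and gives the trace formula. Theorem \ref{thm:main} is proved in Section \ref{sec:ind} and Theorem \ref{thm:process} in Section \ref{sec:BM}.

\section{Preliminaries}\label{sec:pre}

Throughout, $p/n\to\lambda\in(0,\infty)$ and $N=\max(n,p)=O(n)$. Implied constants may depend on the degrees, the order of the cumulant, the moment bounds and $\sup p/n$.

For $u\in\R^{2k}$ with $u_1+\cdots+u_{2k}=0$, define
\[
\varphi_\lambda(u)=\Leb\{t\in\R:\ t+u_1+\cdots+u_s\in I_s\text{ for }1\le s\le2k\},
\]
where $I_s=(0,\lambda]$ for odd $s$ and $I_s=(0,1]$ for even $s$. This is the length of an intersection of intervals. It is therefore continuous in $(\lambda,u)$. It lies in $[0,1]$ and vanishes if some $|u_s|$ exceeds $\max(1,\lambda)$.

\begin{definition}
Call the positions $1,\ldots,2k_1$ \textit{left} and the positions $2k_1+1,\ldots,2k_1+2k_2$ \textit{right}. In a partition of all these positions, a \textit{cross} is a block that meets both sides.
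\begin{enumerate}[(i)]
\item $\tP_2=\tP_2(2k_1,2k_2)$ is the set of pair-partitions with at least four crosses.
\item $\PP_{2,4}=\PP_{2,4}(2k_1,2k_2)$ is the set of partitions with exactly one cross, which has two elements on each side, and with all other blocks of size two.
\end{enumerate}
\end{definition}

For $\pi\in\tP_2\cup\PP_{2,4}$ and a sign $\eta\in\{+,-\}$, let $V^\eta(\pi)$ be the space of all $u=(u',u'')\in\R^{2k_1}\times\R^{2k_2}$ such that
\begin{itemize}
\item $u_s=-u_r$ if $r\ne s$ are in the same block and on the same side;
\item $u_s=\eta u_r$ if $r$ and $s$ are the first left and first right positions of a cross;
\item $u_1+\cdots+u_{2k_1}=0$.
\end{itemize}
The entries of $u''$ then sum to zero as well. By the first two conditions, $u$ is described by one variable per block, namely the entry at its first position. For $\pi\in\PP_{2,4}$ the third condition is automatic. For $\pi\in\tP_2$ it says that the variables of the crosses sum to zero, and we use it to eliminate one of them. In both cases $k_1+k_2-1$ free variables remain, and they identify the integer points of $V^\eta(\pi)$ with $\Z^{k_1+k_2-1}$. With Lebesgue measure in these variables, set
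\begin{equation}\label{eq:f}
f^\eta(\pi)=\int_{V^\eta(\pi)}\varphi_\lambda(u')\,\varphi_\lambda(u'')\,du .
\end{equation}
These are the limits of Riemann sums that \cite{KMS} denotes by $f_I^\pm$ and $f_{II}^\pm$. We have absorbed the alternating signs used there into the variables, and the integrals over the two starting points into $\varphi_\lambda$.

Now let
\[
A_k=\{J=(j_1,\ldots,j_{2k})\in\{\pm1,\ldots,\pm N\}^{2k}:\ j_1+\cdots+j_{2k}=0\},
\]
and for $J\in A_k$ write $a_J=\prod_sa_{|j_s|}$ and $\psi(J)=\varphi_{p/n}(J/n)\in[0,1]$.

\begin{lemma}\label{lem:trace}
For $k\ge1$,
\[
w_k=n^{\frac12-k}\sum_{J\in A_k}\psi(J)\,(a_J-\E a_J).
\]
\end{lemma}

\begin{proof}
We have $\Tr(T_{n\times p}T'_{n\times p})^k=n^{-k}\sum\prod_{s=1}^{2k}a_{|i_s-i_{s-1}|}$, where the sum is over integers with $i_0=i_{2k}$, $i_s\in(0,p]$ for odd $s$ and $i_s\in(0,n]$ for even $s$. Put $j_s=i_s-i_{s-1}$. Since $a_0=0$, only $J\in A_k$ contribute. Given $J$, the possible $i_0$ are the integers in an intersection of half-open intervals with integer endpoints. Their number is the length of that intersection, which is $n\psi(J)$.
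\end{proof}

Finally we recall the standard facts on cumulants \cite[Section 6.1]{JLR}. The joint cumulant is
\begin{equation}\label{eq:cum}
\cum(X_1,\ldots,X_\ell)=\sum_{\rho}(-1)^{|\rho|-1}(|\rho|-1)!\prod_{B\in\rho}\E\prod_{r\in B}X_r,
\end{equation}
where $\rho$ runs over the partitions of $\{1,\ldots,\ell\}$. It is multilinear, and for $\ell=2$ it is the covariance. It vanishes if the variables split into two non-empty independent families. In particular, for $\ell\ge2$ it is unchanged by adding constants. If a sequence of centred random variables has variances tending to $\sigma^2\ge0$ and cumulants of each order $\ell\ge3$ tending to zero, then it converges in distribution to $N(0,\sigma^2)$.

\section{Toeplitz matrices with independent entries}\label{sec:ind}

\subsection{Counting clusters in two directions}

The \textit{values} of a vector $J\in A_k$ are the absolute values of its entries. Fix $\ell\ge2$ and $k_1,\ldots,k_\ell\ge1$, and put $K=k_1+\cdots+k_\ell$.

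\begin{definition}
A tuple $(J_1,\ldots,J_\ell)\in A_{k_1}\times\cdots\times A_{k_\ell}$ is a \textit{cluster} if
\begin{enumerate}[(i)]
\item every value occurs at least twice in the whole tuple, and
\item the graph on $\{1,\ldots,\ell\}$ that joins $r$ and $s$ when $J_r$ and $J_s$ have a common value is connected.
\end{enumerate}
\end{definition}

Consider one vector $J_r$ of a cluster. We say that a value $x$ of $J_r$
\begin{itemize}
\item \textit{opens} if it is not a value of any of $J_1,\ldots,J_{r-1}$;
\item \textit{closes} if it is not a value of any of $J_{r+1},\ldots,J_\ell$;
\item \textit{cancels} if $x$ and $-x$ occur equally often in $J_r$.
\end{itemize}
A value that both opens and closes is \textit{private}; the others are \textit{shared}. Let $\varepsilon_r=1$ if some opening value does not cancel, and $\varepsilon_r=0$ otherwise. Define $\varepsilon_r'$ in the same way from the closing values, and put
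\[
d_r=\#\{\text{opening values of }J_r\}-\varepsilon_r,\qquad
d_r'=\#\{\text{closing values of }J_r\}-\varepsilon_r'.
\]
As we shall see in Lemma \ref{lem:count}, these count the free parameters of $J_r$ when the cluster is listed forwards and backwards.

\begin{lemma}\label{lem:key}
In every cluster, $d_r+d_r'\le2k_r-1$ for each $r$. If equality holds for $r$, then
\begin{enumerate}[(a)]
\item all values of $J_r$ open, or all of them close;
\item each private value $x$ occurs in $J_r$ exactly twice, as $x$ and $-x$;
\item either each shared value occurs in $J_r$ exactly once, or there is only one shared value $x$ and it occurs in $J_r$ exactly twice, as $x$ and $-x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a value $x$ of $J_r$, let $\mu(x)$ be the number of entries of $J_r$ equal to $\pm x$, and let
\[
e(x)=\mu(x)-\mathbf 1\{x\text{ opens}\}-\mathbf 1\{x\text{ closes}\}.
\]
A private value has $\mu(x)\ge2$ by (i), so $e(x)\ge0$ for all $x$. Since $\sum_x\mu(x)=2k_r$,
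\[
\Delta:=2k_r-d_r-d_r'=\varepsilon_r+\varepsilon_r'+\sum_xe(x).
\]
It suffices to assume $\Delta\le1$ and to deduce $\Delta=1$ and (a)--(c).

\vskip3pt
\noindent\textbf{Case I:} $\varepsilon_r+\varepsilon_r'=1$. Then $\Delta=1$ and $e(x)=0$ for all $x$. By symmetry assume $\varepsilon_r'=0$. A value that closes then cancels, so $\mu(x)\ge2$; as $e(x)=0$, it also opens and $\mu(x)=2$. For a value that does not close, $e(x)=0$ says that it opens and $\mu(x)=1$. This gives (a)--(c).

\vskip3pt
\noindent\textbf{Case II:} $\varepsilon_r=\varepsilon_r'=0$. Every value that opens or closes cancels, and so has $\mu(x)\ge2$. Hence every shared value has $e(x)\ge1$. By (ii) there is a shared value $x$. So it is the only one, $e(x)=\Delta=1$, and the private values have $e=0$, which gives (b). The entries of $J_r$ sum to zero and $x\ne0$, so $x$ cancels too, and $\mu(x)\ge2$. Now $e(x)=1$ shows that $\mu(x)=2$ and that $x$ opens or closes. This gives (c) and (a).
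\end{proof}

Call a cluster \textit{extremal} if $d_r+d_r'=2k_r-1$ for every $r$.

\begin{lemma}\label{lem:count}
There are $O(n^{K-\ell/2})$ clusters, and $O(n^{K-(\ell+1)/2})$ non-extremal clusters. If $\ell\ge3$, the total number of clusters is $O(n^{K-(\ell+1)/2})$.
\end{lemma}

\begin{proof}
The array $(d_r,d_r')_{r\le\ell}$ takes boundedly many values, so fix it. Given $J_1,\ldots,J_{r-1}$, there are $O(n^{d_r})$ choices for $J_r$. Indeed, there are $O(1)$ ways to choose the signs of its entries, the positions that carry equal values, which of these values open, and the values that do not open, since those have already appeared. Each opening value then has at most $N$ choices. If one of them does not cancel, the equation $\sum_sj_s=0$ determines it from the rest.

So $O(n^{\sum d_r})$ clusters have the given array. Choosing the vectors in the order $J_\ell,\ldots,J_1$ gives the bound $O(n^{\sum d_r'})$ for the same set. The geometric mean of the two bounds is
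\[
O\big(n^{\frac12\sum_r(d_r+d_r')}\big).
\]
By Lemma \ref{lem:key} the exponent is at most $K-\ell/2$, and for non-extremal clusters it is at most $K-(\ell+1)/2$.

A connected graph with at least three vertices has a vertex with two distinct neighbours. So if $\ell\ge3$, every cluster can be reordered so that $J_2$ has a value in common with $J_1$ and a value in common with $J_3$. Then (a) fails for $r=2$, and the reordered cluster is not extremal. Summing the non-extremal bound over the $\ell!$ orders proves the last claim.
\end{proof}

\subsection{Gaussian fluctuations}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:cum} and Assumption I, the cumulants $\cum(a_{J_1},\ldots,a_{J_\ell})$ are uniformly bounded. They vanish unless $(J_1,\ldots,J_\ell)$ is a cluster: if a value occurs only once, every term of \eqref{eq:cum} has a zero factor, and if the graph is disconnected, the variables split into independent families. Thus Lemma \ref{lem:trace} gives, for $\ell\ge2$,
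\begin{equation}\label{eq:expand}
\cum(w_{k_1},\ldots,w_{k_\ell})
=n^{\frac\ell2-K}\sum_{\text{clusters}}\psi(J_1)\cdots\psi(J_\ell)\cum(a_{J_1},\ldots,a_{J_\ell}).
\end{equation}
For $\ell\ge3$ this is $O(n^{-1/2})$ by Lemma \ref{lem:count}. By multilinearity, all cumulants of $w_Q=\sum_{j\ge1}c_jw_j$ of order at least three tend to zero. Hence $w_Q\stackrel{d}{\to}N(0,\sigma^2)$ whenever $\Var w_Q\to\sigma^2$. In view of the Cram\'er--Wold theorem, it only remains to show that $\Cov(w_{k_1},w_{k_2})\to\sigma_{k_1,k_2}$.

Take $\ell=2$ in \eqref{eq:expand}. The prefactor is $n^{1-K}$, and by Lemma \ref{lem:count} the non-extremal clusters are negligible. Let $(J_1,J_2)$ be extremal, and let $\pi$ be the partition of the $2K$ positions by value. By (b), each private value forms a block of two opposite entries on one side. The shared entries of each vector are therefore even in number and sum to zero.

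\vskip3pt
\noindent\textbf{Case I:} There is one shared value $x$. By (c), it occurs in each vector as $x$ and $-x$. So $\pi\in\PP_{2,4}$, and $(J_1,J_2)\in V^\eta(\pi)$ for one sign $\eta$.

\vskip3pt
\noindent\textbf{Case II:} There are several shared values. By (c), the shared entries are $x_1,\ldots,x_{2m}$ in $J_1$ and $\eta_1x_1,\ldots,\eta_{2m}x_{2m}$ in $J_2$, in some order, with distinct $|x_i|$ and signs $\eta_i$. Since $\sum x_i=0$, we have $m\ge2$, so $\pi\in\tP_2$. If the $\eta_i$ are not all equal, then $\sum x_i=0$ and $\sum\eta_ix_i=0$ are independent equations in the $K$ block variables. This leaves $O(n^{K-2})$ pairs, which are negligible. Otherwise $(J_1,J_2)\in V^\eta(\pi)$, where $\eta$ is the common sign.

\vskip3pt
Let $G^\eta(\pi)$ be the set of integer points of $V^\eta(\pi)\cap[-N,N]^{2K}$ whose block variables have distinct non-zero absolute values. These sets consist of clusters, and they are disjoint for different $(\pi,\eta)$. We have just shown that they contain all but $o(n^{K-1})$ clusters. Hence
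\begin{equation}\label{eq:generic}
\Cov(w_{k_1},w_{k_2})
=\sum_{\pi,\eta}n^{1-K}\sum_{(J_1,J_2)\in G^\eta(\pi)}\psi(J_1)\psi(J_2)\Cov(a_{J_1},a_{J_2})+o(1).
\end{equation}
On $G^\eta(\pi)$, independence gives $\Cov(a_{J_1},a_{J_2})=1$ if $\pi\in\tP_2$, and $\Cov(a_{J_1},a_{J_2})=\kappa-1$ if $\pi\in\PP_{2,4}$.

The block variables of $V^\eta(\pi)$ satisfy either no relation or a single relation involving at least four of them. So each condition $y=0$ or $y=\pm z$ on distinct block variables defines a proper subspace, and $G^\eta(\pi)$ omits only $O(n^{K-2})$ integer points of $V^\eta(\pi)\cap[-N,N]^{2K}$. Outside this cube the weight $\varphi_{p/n}(J_1/n)\varphi_{p/n}(J_2/n)$ is zero. Thus
\[
n^{1-K}\sum_{(J_1,J_2)\in G^\eta(\pi)}\psi(J_1)\psi(J_2)
\]
is, up to $O(1/n)$, a Riemann sum of mesh $1/n$ for \eqref{eq:f} with $p/n$ in place of $\lambda$. It converges to $f^\eta(\pi)$, because $\varphi$ is jointly continuous and the supports are uniformly bounded. Substituting in \eqref{eq:generic} gives \eqref{eq:cov}.
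\end{proof}

\section{Toeplitz matrices with Brownian motion entries}\label{sec:BM}

For $\pi\in\tP_2$, let $2m(\pi)$ be its number of crosses. The covariance in Theorem \ref{thm:process} is, for $0\le s\le t$,
\begin{equation}\label{eq:covt}
\begin{split}
\Cov\big(N_{k_1}(s),N_{k_2}(t)\big)
&=\sum_{\pi\in\tP_2(2k_1,2k_2)}s^{k_1+m(\pi)}t^{k_2-m(\pi)}\big(f^-(\pi)+f^+(\pi)\big)\\
&\quad+2s^{k_1+1}t^{k_2-1}\sum_{\pi\in\PP_{2,4}(2k_1,2k_2)}\big(f^-(\pi)+f^+(\pi)\big).
\end{split}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:process}]
Write $b_J(t)=\prod_ib_{|j_i|}(t)$.

\vskip3pt
\noindent\textbf{Finite-dimensional convergence.}
The processes $b_j$ are independent and centred. So \eqref{eq:expand} holds with $w_{k_r}(t_r)$ and $b_{J_r}(t_r)$ in place of $w_{k_r}$ and $a_{J_r}$, and for fixed times its summands are bounded. Joint cumulants of order at least three therefore tend to zero, and \eqref{eq:generic} holds in the same way. On $G^\eta(\pi)$ and for $s\le t$,
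\[
\Cov\big(b_{J_1}(s),b_{J_2}(t)\big)=
\begin{cases}
s^{k_1-m(\pi)}\,t^{k_2-m(\pi)}\,s^{2m(\pi)}&\text{if }\pi\in\tP_2,\\
s^{k_1-1}\,t^{k_2-1}\cdot2s^2&\text{if }\pi\in\PP_{2,4},
\end{cases}
\]
since $\E[b_j(s)b_j(t)]=s$ and $\Cov(b_j(s)^2,b_j(t)^2)=2s^2$. Hence the finite-dimensional distributions converge to the Gaussian ones given by \eqref{eq:covt}.

\vskip3pt
\noindent\textbf{Tightness.}
Fix $T$ and let $s,t\in[0,T]$. Changing one factor at a time and using H\"older's inequality gives $\|b_J(t)-b_J(s)\|_{L^4}\le C|t-s|^{1/2}$ for all $J\in A_k$. By \eqref{eq:cum}, joint cumulants of order $\ell\in\{2,4\}$ of these increments are $O(|t-s|^{\ell/2})$. By multilinearity they vanish off clusters. The first bound of Lemma \ref{lem:count} now shows that the $\ell$-th cumulant $\gamma_\ell$ of $w_k(t)-w_k(s)$ is $O(|t-s|^{\ell/2})$, uniformly in $n$. Therefore
\[
\E|w_k(t)-w_k(s)|^4=\gamma_4+3\gamma_2^2\le C_T|t-s|^2 .
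\]
By Kolmogorov's criterion \cite[Theorem I.4.3]{IW}, continuous processes that start at zero and satisfy such a bound for every $T$ form a tight family in $C[0,\infty)$. Since $w_k(0)=0$, the theorem follows.
\end{proof}

\begin{remark}
The process convergence is also a result of \cite{KMS}, but \eqref{eq:covt} differs from the covariance displayed in its arXiv version. Besides including the partitions discussed in Remark \ref{rem:statement}(ii), that expression uses binomial coefficients to group the placements of the increments $b_j(t)-b_j(s)$ in the trace. Formula \eqref{eq:covt} keeps the partitions separate, because $\varphi_\lambda(u)$ depends on the order of the entries of $u$.
\end{remark}

\end{document}
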